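# State costs that keep semi-quadratic stabilization free of caustics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which state costs give a unique optimal stabilizing control for every choice of the weight matrices. Consider a controllable linear system of dimension at least two, and a smooth superlinear state cost whose only critical point is a nondegenerate minimum at the origin. If the drift matrix is not scalar, the answer is exactly the convex costs. If it is scalar, the answer is exactly the quasiconvex costs. In both cases the Lagrange-Pontryagin manifold projects diffeomorphically onto the state space. The sufficiency of quasiconvexity needs no growth condition, and it extends to a class of fully actuated nonlinear systems with gradient drift.

## 1 Introduction

To design a regulator one chooses the shape of a penalty and then tunes its weights. In linear-quadratic theory every choice of positive weights gives a smooth optimal feedback. Nikitin [10] studied the semi-quadratic functional
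$$\int_0^\infty \varepsilon(x)+\langle u,Q(x)u\rangle\,dt$$
and read the problem, in reverse time, as one of optics. Rays leave the equilibrium, are refracted by the medium $\varepsilon$, and may focus into caustics. His synthesis assumes that the problem is Bellman-regular, meaning that a single ray is optimal at each state, but he gives no criterion for this. We ask which media are safe: for which $\varepsilon$ is the problem with running cost $\varepsilon(Cx)+\langle u,Qu\rangle$ Bellman-regular for all weights $C$ and $Q$?

Convexity is the classical sufficient condition for linear systems. Agrachev and Chittaro [1] obtained smooth optimal synthesis for regular variational problems from negative generalized curvature, which in the Euclidean case follows from convexity of the Lagrangian. Boulmezaoud, Cieutat and Daniilidis [3] proved that a $C^2$ function $\psi$ bounded from below is convex if $\|\nabla\psi\|^2$ is convex. This is a statement about the case $\dot x=u$, and it is extended in [4] to nonsmooth functions whose slope has a convex power. Clark [6] surveys the appearance of caustics in feedback synthesis. In the converse direction, Christof and Hafemeyer [5], following work such as [12], showed that uniqueness in a tracking problem for all target states and controls forces affine dynamics. Our target is always the origin, and only two matrices vary.

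Theorem 5.2 answers the question for every controllable system $\dot x=Ax+Gu$ of dimension $n\ge2$, when $\varepsilon$ is superlinear and its only critical point is a nondegenerate minimum. If $A$ is not scalar, convexity is necessary and sufficient. If $A$ is scalar, the exact condition is quasiconvexity, that is, convexity of the sublevel sets.

The exception has an optical explanation: a convex wave front remains convex when it passes outward through a convex interface into a denser medium. Theorem 3.1 turns this into an identity for Jacobi fields. It applies to fully actuated systems with gradient drift and a complete, nonpositively curved control metric, when the effective potential is a sum of quasiconvex terms whose gradients never form an obtuse angle. Bounded costs such as $1-e^{-\|Cx\|^2}$, which have no convex power, are allowed. For a single term and a flat metric, convexity of the Bellman function can also be approached by the envelope method of Alvarez, Lasry and Lions [2].

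The proof of necessity combines the cheap control limit [7] with an idea from the theory of Chebyshev sets [8]: a unique minimizer depends continuously on the data, so it cannot jump. Necessity for costs that are not superlinear is not treated here.

## 2 Preliminaries

Consider the problem
$$\dot x=f(x)+g(x)u,\qquad \int_0^\infty \varepsilon(x)+\langle u,Q(x)u\rangle\,dt\to\inf, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and trajectories must tend to the origin. The infimum is the Bellman function $B(x)$. Throughout the paper:

- all data are $C^\infty$, and $Q=Q^T>0$;
- $f(0)=0$, and the linearization at the origin is controllable;
- $\varepsilon(0)=0$, $\varepsilon''(0)>0$, and $\varepsilon(x)>0$ for $x\ne0$.

The bicharacteristics are the solutions of $\dot x=H_p$, $\dot p=-H_x$, where
$$H(x,p)=\varepsilon(x)+\langle p,f(x)\rangle-\tfrac14\langle g^Tp,Q^{-1}g^Tp\rangle .$$
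The equilibrium $(0,0)$ is hyperbolic. Its stable manifold $\Lambda$ is a connected, injectively immersed Lagrangian manifold contained in $\{H=0\}$. The projection $P:\Lambda\to\mathbb R^n$, $P(x,p)=x$, is a local diffeomorphism at $(0,0)$. These facts are standard [9], [11]. Thus $\Lambda$ is the Lagrange-Pontryagin manifold of [10], with the source of light placed at the origin.

**Definition 1.** Problem (1) is *Bellman-regular* if every initial state has exactly one optimal control. It is *caustic-free* if $P:\Lambda\to\mathbb R^n$ is a diffeomorphism.

A caustic-free problem is Bellman-regular. Indeed, $\Lambda$ is then the graph of $dS$ for a smooth $S$ with $S(0)=0$. Put $u_*=-\frac12Q^{-1}g^TdS$. Since $H(x,dS)=0$, every trajectory satisfies
$$\varepsilon+\langle u,Qu\rangle+\tfrac{d}{dt}S(x)=\langle u-u_*,Q(u-u_*)\rangle .$$
The trajectories of the feedback $u_*$ lift to $\Lambda$ and so tend to zero. Hence $B=S\in C^\infty$, and $u_*$ gives the only optimal control.

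We need some standard properties of the linear system
$$\dot x=Ax+Gu. \tag{2}$$

**Lemma 2.1.** *Let $Q$ be constant. In (b) and (c), assume that (2) is controllable and that $\varepsilon(x)\to\infty$ as $\|x\|\to\infty$.*

*(a) Let matrices $A_j,G_j$ and initial states converge, and let continuous costs $\varepsilon_j\ge0$ converge locally uniformly. If controls $u_j$ have bounded costs, then along a subsequence they converge weakly in $L^2$ and their trajectories converge locally uniformly. The cost of the limit is at most the lower limit of the costs.*

*(b) Trajectories of finite cost tend to zero, and optimal controls exist. The value $B(x)$ is also the infimum over controls that reach zero in finite time.*

*(c) Every optimal trajectory lifts to a bicharacteristic in $\Lambda$, with $u=-\frac12Q^{-1}G^Tp$, and*
$$B(x(t)+z)\le B(x(t))+\langle p(t),z\rangle+K\|z\|^2\qquad(\|z\|\le1). \tag{3}$$
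*The constant $K$ depends only on $A$, $G$, an upper bound for $\|Q\|$, and a bound for $\varepsilon''$ within a fixed distance of the trajectory.*

**Proof.** Part (a) follows from weak compactness, the variation of constants formula and Fatou's lemma.

For a fixed $u\in L^2$, the time needed to cross a shell $\delta\le\|x\|\le2\delta$ is bounded from below. A trajectory of finite cost therefore crosses each such shell finitely many times. It also has $\liminf\|x(t)\|=0$, so it tends to zero. Existence now follows from (a). A small state can be steered to zero at small cost, which completes (b).

An optimal control is optimal on $[0,T]$ with fixed ends. The endpoint map is affine and onto, so the multiplier rule gives a unique costate $p$ on $[0,T]$. By uniqueness, $p$ does not depend on $T$. Choose a solution of $\dot h=Ah+G\omega$, linear in $z$, with $h(t)=z$ and $h(t+1)=0$. Along it
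$$\langle p,h\rangle^{\displaystyle\cdot}=-\langle\varepsilon'(x),h\rangle-2\langle u,Q\omega\rangle .$$
Adding $(h,\omega)$ to the optimal pair and applying Taylor's formula gives (3). Since $B\ge0$, it follows that
$$\delta\|p(t)\|\le B(x(t))+K\delta^2\qquad(0<\delta\le1). \tag{4}$$
As $B(x(t))\to0$, we get $p(t)\to0$, so the bicharacteristic lies in $\Lambda$. **Q.E.D.**

## 3 Lagrange-Pontryagin manifold for a quasiconvex cost

In this section $m=n$ and $g(x)$ is invertible. The control cost defines the Riemannian metric
$$(\xi,\xi)=|\xi|^2=\langle g^{-1}\xi,Q\,g^{-1}\xi\rangle. \tag{5}$$
Gradients, Hessians, convexity and derivatives along curves refer to this metric.

**Theorem 3.1.** *Suppose that the metric (5) is complete and has nonpositive sectional curvature, and that $f=\nabla F$. Suppose that*
$$U:=\varepsilon+|f|^2=U_1+\dots+U_k,$$
*where each $U_j$ is smooth, vanishes at the origin, is positive and has no critical points elsewhere, and has convex sublevel sets. Suppose also that*
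$$(\nabla U_i,\nabla U_j)\ge0\quad\text{for all } i,j. \tag{6}$$
*Then problem (1) is caustic-free, and $B-2F$ is smooth and convex.*

**Proof.** We have $H=U-\frac14|p-2\,dF|^2$. Put $X_j=\frac12\nabla U_j$ and $E_j=\frac12\operatorname{Hess}U_j$. In reverse time, the bicharacteristics of $\Lambda$ project to rays satisfying
$$\ddot x=\sum_jX_j,\qquad |\dot x|^2=U(x),\qquad x(-\infty)=0 .$$
A nonconstant ray never meets the origin. Convexity of the sublevel sets gives
$$E_j(\xi,\xi)\ge0\quad\text{whenever }(X_j,\xi)=0. \tag{7}$$

*Rays cross all level sets outward.* Along a nonconstant ray put $\sigma_j=(X_j,\dot x)$. Then
$$\dot\sigma_j=E_j(\dot x,\dot x)+\sum_i(X_j,X_i). \tag{8}$$
By (6) and (7), $\dot\sigma_j>0$ at every zero of $\sigma_j$. So $\sigma_j(t_0)\le0$ would imply $\sigma_j<0$ for all $t<t_0$. This is impossible, because $U_j(x(t))$ is positive and tends to zero as $t\to-\infty$. Hence $\sigma_j>0$.

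*The projection has no critical points.* A tangent vector to $\Lambda$ at time $0$ generates a field $h(t)$, $t\le0$, along the ray. It tends to zero as $t\to-\infty$ and satisfies the Jacobi equation
$$\ddot h+\mathcal R(h,\dot x)\dot x=\sum_j\nabla_hX_j,$$
where $\mathcal R$ is the curvature tensor. Define
$$\lambda_j=\frac{(X_j,h)}{\sigma_j},\qquad \zeta=\dot h-\sum_j\lambda_jX_j,\qquad q=(h,\zeta)=(h,\dot h)-\sum_j\sigma_j\lambda_j^2 .$$
Differentiation gives
$$\frac{d}{dt}(\sigma_j\lambda_j^2)=2\lambda_j\big(E_j(\dot x,h)+(X_j,\dot h)\big)-\lambda_j^2\dot\sigma_j .$$
Substituting (8) and the Jacobi equation, and completing the squares, we obtain
$$\dot q=|\zeta|^2-(\mathcal R(h,\dot x)\dot x,h)+\sum_jE_j(h-\lambda_j\dot x,\,h-\lambda_j\dot x)+\sum_{i<j}(\lambda_i-\lambda_j)^2(X_i,X_j). \tag{9}$$
The vector $h-\lambda_j\dot x$ is orthogonal to $X_j$. Hence (6), (7) and the curvature assumption give $\dot q\ge|\zeta|^2$.

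Choose $M>0$ with $|h|\le M$ for $t\le0$. Then $\dot q\ge q^2/M^2$. If $q(t_0)<0$, the function $-1/q$ would be positive on $(-\infty,t_0]$ and have derivative at least $M^{-2}$ there, which is impossible. Therefore
$$(h,\dot h)\ge q\ge0. \tag{10}$$
Thus $|h|$ is nondecreasing. If $h(0)=0$, then $h\equiv0$ and the tangent vector is zero. So $P$ is a local diffeomorphism.

*The projection is proper.* Let $r$ be the distance from the origin. Nonpositive curvature gives $\operatorname{Hess}(r^2/2)(\xi,\xi)\ge|\xi|^2$. Each $U_j$ is nondecreasing along geodesics issuing from the origin. Along a ray we therefore have $\frac{d^2}{dt^2}(r^2/2)\ge U$. It follows that $r$ increases and that
$$\int_{-\infty}^0U(x(t))\,dt\le r(x(0))\sqrt{U(x(0))} .$$
Fix $\rho>\delta>0$. Since $U$ has a positive minimum on $\{\delta\le r\le\rho\}$, there is $T$ such that every ray with $r(x(0))\le\rho$ satisfies $r(x(t))\le\delta$ for $t\le-T$. Recall that $|\dot x|^2=U$. For small $\delta$, the stable manifold theorem therefore places the lift of $x(-T)$ in a fixed compact disc of $\Lambda$. On $[-T,0]$ the lifts remain in the compact set $\{r\le\rho,\ H=0\}$. By continuous dependence on initial data, $P^{-1}\{r\le\rho\}$ is compact in $\Lambda$.

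A proper local diffeomorphism from a connected manifold to $\mathbb R^n$ is a diffeomorphism. The rays now satisfy $\dot x=\frac12\nabla(B-2F)$, so (10) gives $\operatorname{Hess}(B-2F)\ge0$. **Q.E.D.**

**Corollary 3.2.** *Let $Q$ be constant, and let $\varepsilon$ be quasiconvex with no critical point other than the origin. Let $a$ be a smooth function such that either $a\equiv0$ or $(\sigma a(\sigma)^2)'>0$ for $\sigma>0$. Then problem (1) is caustic-free for the system*
$$\dot x=a(\langle x,Qx\rangle)\,x+u .$$

**Proof.** The metric is flat. With $\sigma=\langle x,Qx\rangle$, the drift is the gradient of $\frac12\int_0^\sigma a$. Take $U_1=\varepsilon$ and $U_2=\sigma a(\sigma)^2$, omitting $U_2$ if $a\equiv0$. The gradient of $U_2$ is a positive multiple of $x$, and $\varepsilon$ is nondecreasing along half-lines from the origin. This gives (6). **Q.E.D.**

For example, the system $\dot x=(1+\|x\|^2)x+u$ with running cost $1-e^{-\|Cx\|^2}+\|u\|^2$ has a smooth global optimal feedback for every invertible $C$.

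## 4 Asymptotics of cheap control in the plane

From now on we use the Euclidean structure and assume that
$$\varepsilon(x)/\|x\|\to\infty\quad\text{as }\|x\|\to\infty. \tag{11}$$
A *frame* is a pair $(e,v)$ of linearly independent vectors of $\mathbb R^n$. Put $E(s,y)=\varepsilon(se+yv)$. For $0<\eta\le1$ we minimize
$$\int_0^\infty E(s,y)+w^2+\eta^2u^2\,dt$$
for one of two model systems:
$$\text{(I)}\quad \dot s=w,\ \ \dot y=u;\qquad\qquad \text{(II)}\quad \dot s=-y,\ \ \dot y=u\quad(\text{here } w=0).$$
Let $\mu$ be the costate of $s$. Put $W(s,y,\mu)=E-\mu^2/4$ for model (I), and $W(s,y,\mu)=E-\mu y$ for model (II). By Lemma 2.1, optimal trajectories satisfy
$$\eta^2\dot y^2=W,\qquad 2\eta^2\ddot y=W_y,\qquad \dot s=W_\mu,\qquad \dot\mu=-E_s. \tag{12}$$

**Lemma 4.1.** *Let the frame range over a compact set of frames. The following statements hold uniformly in the frame and in $\eta$.*

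*(a) Let $\rho,R\ge1$. Any point $(s_0,y_0)$ of the rectangle $\{|s|\le\rho,\ |y|\le R\}$ can be steered to any other point $(s_1,y_1)$ of it at cost at most*
$$M_\rho|s_1-s_0|+K_{\rho,R}\,\eta, \tag{13}$$
*where $M_\rho\ge1$ does not depend on $R$.*

*(b) Optimal trajectories starting in a bounded set are bounded, and so are their costates. They satisfy (3) with a common constant $K$.*

**Proof.** (a) We can change $y$ between any two values in $[-R,R]$ in time $\eta$, with no net change of $s$. To do so, take $w=0$ and let $y$ be the polynomial of degree at most two in $t/\eta$ with the prescribed end values and mean zero. This costs $O(\eta)$. In this way move to $y=\pm1$, with the appropriate sign. Then move $s$ to $s_1$ at unit speed, and finally move to $y_1$.

(b) By (a), the optimal costs are bounded. By (11), there is $c$ such that $|\dot s|\le c(E+w^2)$ whenever $|s|\ge1$. Hence $|s|\le\rho$ along all the trajectories, for some $\rho\ge1$.

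Put $M=M_\rho$. Choose $R\ge1$, larger than all initial values of $|y|$, such that
$$\tfrac12E(s,y)\ge M|y|+\tfrac14M^2\quad\text{for }|y|\ge R .$$
In this region $\frac12E+w^2\ge M|\dot s|$ and $\frac12E+\eta^2u^2\ge2\eta|\dot y|$. Consider a maximal time interval on which $|y|>R$. It is finite, and $|y|=R$ at both ends. The cost on it is at least $M|\Delta s|+2\eta\int|\dot y|\,dt$. By optimality it is at most (13). Thus $\int|\dot y|\,dt\le K_{\rho,R}/2$, and $y$ is bounded. The remaining claims follow from Lemma 2.1(c) and (4). **Q.E.D.**

Define the nonempty compact set
$$Z(e,v)=\operatorname*{argmin}_{y\in\mathbb R}E(1,y)\ \text{ for (I)},\qquad Z(e,v)=\operatorname*{argmin}_{y>0}\frac{E(1,y)}{y}\ \text{ for (II)} .$$
The next lemma says that a cheap optimal control starts by moving toward this set.

**Lemma 4.2.** *Let $\eta_j\to0$, let frames $(e_j,v_j)$ converge to a frame $(e,v)$, and let $\bar y_j\to\bar y$. Let $u_j$ be the $u$-component of an optimal control from $(1,\bar y_j)$ in the $j$-th problem. Write $Z=Z(e,v)$.*

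*(a) If $\eta_ju_j(0)\to0$, then $\bar y\in Z$.*

*(b) If $u_j(0)\ge0$ for all $j$, then $Z$ meets $[\bar y,\infty)$. If $u_j(0)\le0$ for all $j$, then $Z$ meets $(-\infty,\bar y]$.*

**Proof.** We pass to subsequences freely. By (13) and the Arzelà-Ascoli argument, the Bellman functions $B_j(s,y)$ converge locally uniformly to a locally Lipschitz function $\beta(s)$ of $s$ alone. If $0<s'<s$, an optimal trajectory from $(s,0)$ passes through a point $(s',y')$, with $y'$ bounded independently of $j$. Hence $\beta$ is nondecreasing for $s>0$.

Let $\beta$ be differentiable at $s$, and let $y$ be arbitrary. Take optimal trajectories from $(s,y)$. Passing to the limit in (3) shows that their initial costates $\mu$ converge to $\beta'(s)$. The first equation in (12) then gives
$$W(s,y,\beta'(s))\ge0. \tag{14}$$

Now let $(s_j(t),y_j(t),\mu_j(t))$ correspond to the controls in the statement, and let $\mu_j(0)\to\bar\mu$. By (3),
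$$\beta(1+z)\le\beta(1)+\bar\mu z+Kz^2\qquad(|z|\le1).$$
Monotonicity of $\beta$ gives $\bar\mu\ge0$. For $z>0$, the mean of $\beta'$ over $[1,1+z]$ is at most $\bar\mu+Kz$, and its mean over $[1-z,1]$ is at least $\bar\mu-Kz$. So $\bar\mu$ lies between two limit values of $\beta'(s)$ as $s\to1$. Since $W$ is concave in $\mu$, (14) yields
$$W(1,y,\bar\mu)\ge0\quad\text{for all }y .$$
Consequently every zero of $W(1,\cdot,\bar\mu)$ belongs to $Z$. In model (II) such a zero is positive, because $\bar\mu\ge0$ and $E(1,y)>0$.

In case (a), (12) gives $W(1,\bar y,\bar\mu)=0$, so $\bar y\in Z$.

For (b), suppose that $u_j(0)\ge0$ and that $Z$ misses $[\bar y,\infty)$. Then $W(1,y,\bar\mu)>0$ for $y\ge\bar y$. Let $R$ bound all $|y_j(t)|$. The derivatives $\dot s_j$ and $\dot\mu_j$ are uniformly bounded. So there are $c,\delta>0$ such that, for large $j$, the function $W_j$ of the $j$-th problem satisfies
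$$W_j(s_j(t),y,\mu_j(t))\ge c^2\quad\text{for }0\le t\le\delta,\ \ \bar y-\delta\le y\le R .$$
By (12) and continuity, $\dot y_j\ge c/\eta_j$ on all of $[0,\delta]$. This contradicts $|y_j|\le R$. The other sign is treated in the same way. **Q.E.D.**

## 5 Bellman-regularity for all weights

Let $n\ge2$, and let system (2) be controllable with $\operatorname{rank}G=m$. By *weights* we mean an invertible $n\times n$ matrix $C$ and a constant matrix $Q=Q^T>0$. They define the functional
$$\int_0^\infty\varepsilon(Cx)+\langle u,Qu\rangle\,dt. \tag{15}$$
Associate with (2) model (I) if $A$ is scalar, and model (II) otherwise. Suitable weights make the system imitate its model, and this restricts how the set $Z$ can move.

**Lemma 5.1.** *Assume (11), and suppose that problem (2), (15) is Bellman-regular for all weights. Let $(e_\alpha,v_\alpha,y_\alpha)$, $0\le\alpha\le1$, be a continuous path whose frames all span the same plane. Put $Z_\alpha=Z(e_\alpha,v_\alpha)$. If $Z_0\subset(-\infty,y_0)$ and $Z_1\subset(y_1,\infty)$, then $y_\alpha\in Z_\alpha$ for some $\alpha$.*

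**Proof.** Suppose not. By Lemma 4.2 and compactness of $[0,1]$, there are $\eta,c>0$ such that every optimal control of the model from $(1,y_\alpha)$ has $|u(0)|\ge c$, with $u(0)<0$ for $\alpha=0$ and $u(0)>0$ for $\alpha=1$. Fix this $\eta$. By (12) and Lemma 4.1, $\ddot y$ is uniformly bounded. So there is $t_0>0$ such that on all these trajectories
$$\Phi=y(t_0)-y(0)$$
is nonzero and has the sign of $u(0)$.

*Rescaling.* Let $\tau>0$. We introduce new states $(s,y,z)$, where $z\in\mathbb R^{n-2}$. The new inputs are those of the model together with a vector $\omega$, which may have dimension zero. Denote the original input by $\mathbf u$.

If $A=aI$, then $G$ is invertible and we may assume $G=I$. Put $x(\tau t)=(s,y,z)(t)$ and $\mathbf u(\tau t)=(w/\tau,u/\tau,\omega)(t)$. Then
$$\dot s=w+\tau as,\qquad \dot y=u+\tau ay,\qquad \dot z=\tau(az+\omega). \tag{16}$$

If $A$ is not scalar, there is $b\in\operatorname{Im}G$ with $b$ and $Ab$ independent. Otherwise $\operatorname{Im}G$ would be $A$-invariant, hence equal to $\mathbb R^n$, and every nonzero vector would be an eigenvector of $A$. After a linear change of input, $b$ is the first column of $G$. Let $L$ map $\mathbb R^{n-2}$ linearly onto a complement of $\operatorname{span}(b,Ab)$, and put
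$$x(\tau t)=y(t)\,b-\tau s(t)\,Ab+\tau Lz(t),\qquad \mathbf u(\tau t)=(u/\tau,\ \tau\omega)(t).$$
Then
$$\dot s=-y+\tau\ell_1,\qquad \dot y=u+\tau^2\ell_2,\qquad \dot z=\tau\ell_3, \tag{17}$$
where the $\ell_i$ are linear in $(s,z,\omega)$ and do not depend on $\tau$.

At $\tau=0$, both (16) and (17) reduce to the model together with $\dot z=0$. Let $D$ map $\mathbb R^{n-2}$ linearly onto a complement of the plane of the frames. The functional
$$\int_0^\infty\varepsilon(se_\alpha+yv_\alpha+Dz)+w^2+\eta^2u^2+\|\omega\|^2\,dt \tag{18}$$
is $\tau^{-1}$ times a functional of the form (15). It therefore has exactly one optimal trajectory from $(1,y_\alpha,0)$. Let $\Phi_\tau(\alpha)$ be the value of $\Phi$ on that trajectory.

*Continuity.* Fix $\tau>0$. The optimal value of (18) is upper semicontinuous in $\alpha$. Indeed, a nearly optimal control that reaches zero in finite time can be used for nearby $\alpha$, and the small terminal error can be removed at small cost. By Lemma 2.1(a), limits of optimal trajectories are then optimal. Uniqueness implies that $\Phi_\tau$ is continuous.

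*The limit $\tau\to0$.* Let $\tau_j\to0$ and $\alpha_j\to\alpha$. Take a nearly optimal control of the model that steers $(1,y_\alpha)$ to zero in a finite time $T$. Since the model is controllable, corrections tending to zero in $L^2(0,T)$ make it steer $(1,y_{\alpha_j})$ to zero in the model. Apply the corrected control, with $\omega=0$, to (16) or (17) with $\tau=\tau_j$.

In case (16), the original state $x$ at the end of this motion is $O(\tau)$. In case (17) we have $s,z=O(\tau)$ and $y=O(\tau^2)$, so $x=O(\tau^2)$. Steer this remainder to zero in one unit of the original time, with $x$ and $\mathbf u$ of the same order as the remainder. In both cases all the new states and inputs are $O(\tau)$, on an interval of length $1/\tau$. This adds $O(\tau)$ to (18).

Hence the upper limit of the optimal values of (18) is at most the optimal value of the model. By Lemma 2.1(a), a subsequence of the optimal trajectories converges locally uniformly. The limit has $z\equiv0$, and its components $(s,y)$ form an optimal trajectory of the model.

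It follows that, for small $\tau$, the continuous function $\Phi_\tau$ has no zero on $[0,1]$, while $\Phi_\tau(0)<0<\Phi_\tau(1)$. This is impossible. **Q.E.D.**

We can now answer the question posed in the introduction.

**Theorem 5.2.** *Let $n\ge2$, and let $\dot x=Ax+Gu$ be controllable with $\operatorname{rank}G=m$. Let $\varepsilon$ satisfy the assumptions of Section 2 and the growth condition (11), and have no critical point other than the origin. The following statements are equivalent.*

1. *Problem (2), (15) is caustic-free for all weights $C,Q$.*
2. *Problem (2), (15) is Bellman-regular for all weights $C,Q$.*
3. *Either $\varepsilon$ is convex, or $A$ is scalar and $\varepsilon$ is quasiconvex.*

**Proof.** We showed in Section 2 that 1 implies 2.

*3 implies 1.* The hypotheses are preserved when $\varepsilon(x)$ is replaced by $\varepsilon(Cx)$, so take $C=I$. If $A$ is scalar, we may assume $G=I$ and apply Corollary 3.2 with constant $a$.

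For convex $\varepsilon$ we recall the classical argument. By Lemma 2.1, $P$ is onto. Let $(h,\pi)$ be either the difference of two bicharacteristics of $\Lambda$, or a solution of the linearized equations tangent to $\Lambda$. It tends to zero as $t\to\infty$, and convexity gives
$$\tfrac{d}{dt}\langle h,\pi\rangle\le-\tfrac12\langle G^T\pi,Q^{-1}G^T\pi\rangle .$$
If $h(0)=0$, then $G^T\pi\equiv0$. This implies $h\equiv0$ and $\dot\pi=-A^T\pi$, so $\pi\equiv0$ by controllability. Thus $P$ is injective and has no critical points.

*2 implies that $\varepsilon$ is quasiconvex.* We first describe $Z$ for model (II) in a convenient form. Let $(\bar x,v)$ be a frame and put $\phi(t)=\varepsilon(\bar x+tv)$. For $N>0$,
$$Z(\bar x-Nv,\,v)-N=\operatorname*{argmin}_{t>-N}\ \frac{\phi(t)}{1+t/N}. \tag{19}$$
For $N\ge1$ the quotient is at least $\phi(t)/(1+|t|)$. By (11), the sets (19) therefore remain bounded as $N\to\infty$, and they accumulate only at minimizers of $\phi$. The same holds if the frame varies with $N$ and converges to $(\bar x,v)$.

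Suppose that the compact set $\Omega=\{\varepsilon\le c\}$, $c>0$, is not convex. Some boundary point of its convex hull lies outside $\Omega$. Otherwise the maximum of $\varepsilon$ over the hull, which exceeds $c$, would be attained at an interior critical point. Take a supporting hyperplane $\Pi=\{\langle\nu,x\rangle=1\}$ at such a boundary point, so that $\Omega\subset\{\langle\nu,x\rangle\le1\}$. The point lies in the convex hull of $\Omega\cap\Pi$, so $\Omega\cap\Pi$ is not convex. Hence there are $\bar x\in\Pi$, a nonzero vector $v$ parallel to $\Pi$, and numbers $t_-<0<t_+$ with
$$\varepsilon(\bar x)>c,\qquad \varepsilon(\bar x+t_\pm v)=c .$$
The points $\bar x+t_\pm v$ minimize $\varepsilon$ on $\{\langle\nu,x\rangle\ge1\}$. So the gradient of $\varepsilon$ at each of them is a positive multiple of $\nu$.

Put $v_\theta=v+\theta\bar x$ and $\phi_\theta(t)=\varepsilon(\bar x+tv_\theta)$. Note that $\langle\nu,\bar x+tv_\theta\rangle=1+t\theta$. For a small $\theta_0>0$:

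- $t=0$ is not a minimizer of $\phi_\theta$ for any $|\theta|\le\theta_0$;
- all minimizers of $\phi_{\theta_0}$ are negative, since $\phi_{\theta_0}(t_-)<c$ and $\phi_{\theta_0}>c$ on $[0,\infty)$;
- in the same way, all minimizers of $\phi_{-\theta_0}$ are positive.

Let $\theta$ decrease from $\theta_0$ to $-\theta_0$. For model (I), the path $(\bar x,v_\theta,0)$ contradicts Lemma 5.1. For model (II), the three properties pass to the sets (19) when $N$ is large, and the path $(\bar x-Nv_\theta,v_\theta,N)$ contradicts the same lemma. Thus $\varepsilon$ is quasiconvex.

*If $A$ is not scalar, 2 implies that $\varepsilon$ is convex.* Take any frame $(\bar x,v)$ and put $\phi(t)=\varepsilon(\bar x+tv)$. We claim that $\phi$ has a supporting line at $t=0$. By quasiconvexity its minimizers form an interval. If this interval contains $0$, the claim holds. Otherwise, replacing $v$ by $-v$ if necessary, all minimizers are negative.

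Consider the path $(\bar x-Nv,v,N)$, with $N$ decreasing from a large value to $0$. At the start, $Z\subset(-\infty,N)$ by (19). At the end, $Z\subset(0,\infty)$ by definition. Lemma 5.1 gives a value of $N$, necessarily positive, with $N\in Z(\bar x-Nv,v)$. By (19),
$$\phi(t)\ge\phi(0)\,(1+t/N)$$
for $t>-N$, and the inequality is trivial for $t\le-N$. This proves the claim.

Therefore $\varepsilon(\bar x+v)\ge\varepsilon(\bar x)+\langle\varepsilon'(\bar x),v\rangle$ for every frame. Frames are dense among all pairs because $n\ge2$, so $\varepsilon$ is convex. **Q.E.D.**

By (3), the Bellman function is not differentiable at a state with two optimal controls. Take, for example, $\varepsilon(x)=\|x\|^2+3(1-e^{-\|x\|^2})$, which is quasiconvex but not convex. For $\dot x=ax+u$ its Bellman function is $C^\infty$ for all weights. For every system in Theorem 5.2 with nonscalar $A$, some weights make it nondifferentiable.
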